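# A Short Proof of Asymptotic Validity for Sequential Sampling in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Bayraksan and Morton (2011), which says that their sequential sampling procedure covers the optimality gap of its final solution with asymptotic probability at least $1-\alpha$. The proof consists of a union bound and Markov's inequality. It keeps their lower bound on the gap estimator, their moment generating function assumption, and their fixed positive slack between the stopping and reporting tolerances. Like the original proof, it also uses a uniform bound on the variance. This bound is automatic when the observations have the true marginal distribution, and it cannot be dropped in general. The proof needs neither a central limit theorem nor a consistent variance estimator, and it shows that the probability of reporting a wrong interval tends to zero. The same argument proves their second theorem, on i.i.d. sampling with a finite even moment.

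*Subject classifications:* programming: stochastic; statistics: sampling.

## 1. Introduction

The objective function of a stochastic program often has to be estimated by Monte Carlo sampling, and so does the quality of a proposed solution. A sequential procedure examines one candidate solution after another and stops when an estimate of the optimality gap is small. Every iteration is a new chance to stop by mistake, so a confidence interval (CI) that is valid for one candidate need not be valid at termination. Bayraksan and Morton (2011), henceforth BM, control this risk by letting the sample size grow with the iteration. Their Theorem 1 states that the final CI has asymptotic coverage at least $1-\alpha$.

We give a shorter proof of that theorem, with fewer assumptions and a stronger conclusion. The proof in BM has three stages. It bounds the error probability by a series with one term per iteration. It then dominates that series by a Chernoff bound, in order to justify exchanging a limit and a sum. Finally, it bounds the limit by $\alpha$ using two applications of Fatou's lemma, a central limit theorem (CLT), consistency of the variance estimator, a normal tail estimate, and the exact value of a constant in the sample-size formula.

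Our observation is that the dominating series itself tends to zero. The third stage can therefore be removed, together with the two assumptions that only it uses, and the limiting coverage is one. The union bound and the Chernoff bound below are taken from BM; see their displays (10)–(13). What we add is the estimate that makes these two steps a complete proof.

Asymptotic validity of sequential CIs goes back to Chow and Robbins (1965), and Glynn and Whitt (1992) develop it for stochastic simulation. Morton (1998) introduces sample sizes of the kind used here for algorithms with asymptotically normal gap estimates. Park et al. (2021) adapt the analysis of BM to antithetic and Latin hypercube sampling, again with asymptotic level $1-\alpha$. Limiting coverage equal to one is known for a different, fixed-width, stopping rule under assumptions that make the solutions of the sampled problems eventually exactly optimal (Bayraksan and Pierre-Louis 2012, Pasupathy and Song 2021). Our coverage bounds assume no convergence of the candidates. We are not aware of an earlier proof of BM's theorem that avoids the normal approximation.

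Section 2 fixes the model and assumptions, and §3 recalls the procedure. We prove the main theorem in §4.1 and its counterpart under weaker moment conditions in §4.2. Section 5 examines the variance bound shared by the original proof and ours, and §6 concludes.

## 2. Framework

Consider the stochastic program

$$
z^*=\min_{x\in X} Ef(x,\tilde\xi). \tag{SP}
$$

As in BM, $X$ is nonempty and compact, $f(\cdot,\tilde\xi)$ is lower semicontinuous with probability one (w.p.1), and $B=E\sup_{x\in X}|f(x,\tilde\xi)|<\infty$. Let $X^*$ be the set of optimal solutions, and let $\mu_x=Ef(x,\tilde\xi)-z^*$ be the optimality gap of $x$. For each $x$, let $x^*_{\min}$ minimize $\operatorname{var}[f(x,\tilde\xi)-f(y,\tilde\xi)]$ over $y\in X^*$, and call the minimum $\sigma^2(x)<\infty$.

For each $n$, a sampling scheme supplies observations $\tilde\xi^1,\dots,\tilde\xi^n$, which may be dependent. From these we form a gap estimator $G_n(x)$, a standard deviation estimator $s_n(x)\ge0$, and the sample mean

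$$
D_n(x)=\frac1n\sum_{i=1}^n\big[f(x,\tilde\xi^i)-f(x^*_{\min},\tilde\xi^i)\big].
$$

The candidate solutions $\hat x_1,\hat x_2,\ldots\in X$ are generated independently of these observations. We keep BM's labels for the assumptions.

**A1.** W.p.1, some limit point of $\{\hat x_k\}$ lies in $X^*$.

**A2.** If $x$ is a limit point of a sequence $\{x_k\}\subset X$ and $n_k\to\infty$, then $\liminf_{k\to\infty}P(|G_{n_k}(x_k)-\mu_x|>\delta)=0$ for every $\delta>0$.

**A3.** For every $x$ and $n$, $G_n(x)\ge D_n(x)$ w.p.1.

**A4.** For every $x$, $\liminf_{n\to\infty}s_n^2(x)\ge\sigma^2(x)$ w.p.1.

**A5.** For every $x$, $\sqrt n\,(D_n(x)-\mu_x)$ converges in distribution to $N(0,\sigma^2(x))$.

Assumptions A1 and A2 serve only to ensure finite stopping. We list A4 and A5 for comparison with BM; our theorems do not use them.

## 3. Sequential Sampling Procedure

The procedure has parameters $h>h'>0$, $\epsilon>\epsilon'>0$, $p>0$, and $0<\alpha<1$. Write $\Delta h=h-h'$ and $\Delta\epsilon=\epsilon-\epsilon'$. Iteration $k$ evaluates $\hat x_k$ on a sample whose deterministic size satisfies

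$$
n_k\ge\frac{c_p+2p\ln^2k}{(\Delta h)^2},\qquad 
c_p=\max\Big\{2\ln\Big(\frac{\sum_{j\ge1}j^{-p\ln j}}{\sqrt{2\pi}\,\alpha}\Big),\,1\Big\}. \tag{1}
$$

The sample may be new or may extend the previous one. Dependence between iterations plays no role below.

Let $\mu_k$, $D_k$, $G_k$, and $s_k$ denote $\mu_{\hat x_k}$, $D_{n_k}(\hat x_k)$, $G_{n_k}(\hat x_k)$, and $s_{n_k}(\hat x_k)$. We regard these as defined for all $k\geq1$, whether or not the procedure has stopped. The stopping iteration is

$$
T=\inf\{k\ge1: G_k\le h's_k+\epsilon'\}, \tag{2}
$$

and the output is $\hat x_T$ together with the CI $[0,hs_T+\epsilon]$ for its gap. The procedure reports a wrong interval on the event

$$
F=\{T<\infty,\ \mu_T>hs_T+\epsilon\}.
$$

Theorem 1 of BM assumes A3–A5 and the condition A6 below, and it concludes that

$$
\liminf_{h\downarrow h'}P(\mu_T\le hs_T+\epsilon)\ge1-\alpha. \tag{3}
$$

As in their proof, the probability in (3) means $1-P(F)$. No interpretation is needed when $T<\infty$ w.p.1, which is the case under A1 and A2.

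## 4. Asymptotic Validity and Finite Stopping

We first treat the case of a finite moment generating function (MGF) and record why the procedure stops. We then repeat the argument with a finite $r$th moment.

### 4.1. Finite Moment Generating Function

The MGF assumption of BM is the following.

**A6.** There is a $\gamma_0>0$ such that, for all $|\gamma|\le\gamma_0$,

$$
K(\gamma)=\sup_{n\ge1}\sup_{x\in X}E\exp\Big[\gamma\,\frac{D_n(x)-\mu_x}{\sigma(x)/\sqrt n}\Big]<\infty .
$$

Following BM, at points where $\sigma(x)=0$ we understand that $D_n(x)=\mu_x$ w.p.1, and we read the ratio as zero. Put $K=K(-\gamma_0)$. We also need a constant $0<M<\infty$ with

$$
\sigma(x)\le M\quad\text{for all }x\in X. \tag{4}
$$

BM do not list (4) in their theorem, but their proof uses it in its display (13). We show in §5 that (4) follows from A6 when the observations have the distribution of $\tilde\xi$, and that (3) can fail without it.

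**Theorem 1.** *Suppose A3, A6, and (4) hold, and fix $h'>0$, $\epsilon>\epsilon'>0$, $p>0$, and $0<\alpha<1$. Run the procedure with sample sizes (1) and stopping rule (2), and set $a=\gamma_0\Delta\epsilon/(2M\Delta h)$. Then*

$$
P(F)\le 2Ke^{-a}\qquad\text{whenever } a\sqrt{2p}\ge2 .
$$

*In particular, $P(F)\to0$ as $h\downarrow h'$, and (3) holds with limit one.*

**Proof.** If $T=k$ and $\mu_k>hs_k+\epsilon$, then A3 and (2) give, w.p.1,

$$
D_k\le G_k\le h's_k+\epsilon'\le hs_k+\epsilon-\Delta\epsilon<\mu_k-\Delta\epsilon .
$$

Hence

$$
P(F)\le\sum_{k=1}^\infty P(\mu_k-D_k>\Delta\epsilon). \tag{5}
$$

For fixed $x$ with $\sigma(x)>0$, (4), Markov's inequality, and A6 give

$$
P\big(\mu_x-D_n(x)>\Delta\epsilon\big)
\le P\Big(\gamma_0\frac{\mu_x-D_n(x)}{\sigma(x)/\sqrt n}>\frac{\gamma_0\Delta\epsilon\sqrt n}{M}\Big)
\le Ke^{-\gamma_0\Delta\epsilon\sqrt n/M}.
$$

If $\sigma(x)=0$, the left side is zero. The final bound does not involve $x$, so it also holds for $\hat x_k$, which is independent of the sample.

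By (1), $\Delta h\sqrt{n_k}$ is at least $1$ and at least $\sqrt{2p}\,\ln k$, so it is at least their average. Therefore

$$
\gamma_0\Delta\epsilon\sqrt{n_k}/M\ \ge\ a\big(1+\sqrt{2p}\,\ln k\big)\ \ge\ a+2\ln k ,
$$

and (5) yields $P(F)\le Ke^{-a}\sum_{k\geq1}k^{-2}\le2Ke^{-a}$. Finally, $a\to\infty$ as $h\downarrow h'$. ∎

The only property of $c_p$ used in the proof is $c_p\ge1$, and the only property of $s_k$ is $s_k\ge0$. The bound does not depend on the distribution of the candidates. They may therefore change with $h$, as they do in the experiments in §6.3 of BM. Theorem 1 also gives an explicit range of validity: $P(F)\le\alpha$ as soon as

$$
\Delta h\le\frac{\gamma_0\,\Delta\epsilon}{2M\max\{\sqrt{2/p},\ \ln(2K/\alpha)\}}. \tag{6}
$$

Finite stopping is Proposition 1 of BM. We include essentially their argument, so that Theorem 2 below is self-contained.

**Proposition 1.** *Suppose A1 and A2 hold, $\epsilon'>0$, and $n_k\to\infty$. Then the stopping rule (2) satisfies $P(T<\infty)=1$.*

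**Proof.** Condition on the candidate sequence, which is independent of the observations. By A1, almost every realization $\{x_k\}$ has a limit point $x$ with $\mu_x=0$. If $T=\infty$, then $G_k>\epsilon'$ for every $k$. The conditional probability of $T=\infty$ is thus at most $\inf_kP(G_{n_k}(x_k)>\epsilon')$, which is zero by A2. ∎

### 4.2. Weaker Moment Conditions

For independent and identically distributed (i.i.d.) observations, Theorem 2 of BM replaces A6 by the following assumption.

**A7.** For some even integer $r\ge2$, $L=\sup_{x\in X}E|f(x,\tilde\xi)|^r<\infty$.

The sample sizes then satisfy

$$
n_k\ge\frac{c_{p,q}+2pk^{2q/r}}{(\Delta h)^2}, \tag{7}
$$

where $q>1$ and $c_{p,q}\ge1$ is a constant whose value we do not need. Inequality (5) used only A3 and (2), so we need only a new bound on its terms. The next lemma supplies one by the standard expansion of an even moment. BM use the same expansion and obtain a better constant by an inductive count. A crude count suffices here.

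**Lemma 1.** *If $Y^1,\dots,Y^n$ are i.i.d. with mean zero and finite $r$th moment, where $r\ge2$ is even, then*

$$
E\Big(\frac1n\sum_{i=1}^nY^i\Big)^r\le(r/2)^r\,n^{-r/2}\,E|Y^1|^r .
$$

**Proof.** Expand $E(\sum_iY^i)^r$ into the terms $E[Y^{i_1}\cdots Y^{i_r}]$. Each is at most $E|Y^1|^r$ by Hölder's inequality, and it vanishes if some index occurs exactly once. Each remaining tuple has at most $r/2$ distinct indices. It can be specified by a list of $r/2$ indices, repeats allowed, and a choice from that list for each of the $r$ positions. Hence there are at most $n^{r/2}(r/2)^r$ such tuples. Divide by $n^r$. ∎

**Theorem 2.** *Suppose A3 and A7 hold and that the observations in each sample are i.i.d. as $\tilde\xi$. Fix $h'>0$, $\epsilon>\epsilon'>0$, $p>0$, and $q>1$, and run the procedure with sample sizes (7) and stopping rule (2). Then*

$$
P(F)\le L\Big(\frac{2r\,\Delta h}{\sqrt{2p}\,\Delta\epsilon}\Big)^r\sum_{k=1}^\infty k^{-q}.
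$$

*If A1 and A2 also hold, then $P(T<\infty)=1$ and $\lim_{h\downarrow h'}P(\mu_T\le hs_T+\epsilon)=1$.*

**Proof.** Fix $x$ and let $Y^i=f(x,\tilde\xi^i)-f(x^*_{\min},\tilde\xi^i)-\mu_x$. Since $\mu_x\le2L^{1/r}$, Minkowski's inequality gives $E|Y^1|^r\le4^rL$. By Markov's inequality and Lemma 1,

$$
P\big(\mu_x-D_n(x)>\Delta\epsilon\big)\le L\,(2r/\Delta\epsilon)^r\,n^{-r/2}.
$$

By independence, the same bound holds for $\hat x_k$. From (7) we have $n_k^{-r/2}\le(\Delta h/\sqrt{2p})^rk^{-q}$, and substitution in (5) proves the inequality. Its right side tends to zero as $h\downarrow h'$, because $q>1$. Finite stopping follows from Proposition 1. ∎

## 5. The Variance Bound

We now show that (4) does not narrow the theorem of BM. It is automatic for i.i.d., antithetic, and Latin hypercube sampling, and for any other scheme whose observations each have the distribution of $\tilde\xi$. The proof is a standard comparison of moments.

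**Proposition 2.** *If A6 holds and a sample of size one has the distribution of $\tilde\xi$, then (4) holds.*

**Proof.** Fix $x$ with $\sigma(x)>0$, and put $Z=(D_1(x)-\mu_x)/\sigma(x)$. Then $EZ^2=1$ and $E|Z|\le4B/\sigma(x)$. Since $|t|^3\le6(e^t+e^{-t})$, A6 gives $E|Z|^3\le C$, where $C=6\gamma_0^{-3}[K(\gamma_0)+K(-\gamma_0)]$. By the Cauchy–Schwarz inequality,

$$
1=(EZ^2)^2\le E|Z|\;E|Z|^3\le 4BC/\sigma(x).
$$

Thus $\sigma(x)\le4BC$ for every $x$. ∎

If observations with arbitrary marginal distributions are admitted, then A3–A6 alone do not imply (3). The following artificial example shows this. It plays no part in the proofs above.

**Example 1.** Let $X=\{0\}\cup\{1/j:j\ge1\}$ and $\tilde\xi=(U,V)$. Here $V=0$, $P(U=j)=P(U=-j)=8^{-j}/2$ for $j\ge1$, and $U=0$ otherwise. Define $f(0,\cdot)=0$ and

$$
f\big(1/j,(u,v)\big)=\mathbf 1\{v<1/j\}+g_j(u)\,\mathbf 1\{v<8^{-j}\},\qquad 
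g_j(u)=4^j\big(\mathbf 1\{u=j\}-\mathbf 1\{u=-j\}\big).
$$

Then $f$ is lower semicontinuous in $x$, $B\le2$, $X^*=\{0\}$, $\mu_{1/j}=1$, and $\sigma^2(1/j)=2^j$. Take the observations $\tilde\xi^i=(U^i,1/i)$, with $U^i$ i.i.d. as $U$. We have

$$
\frac{D_n(1/j)-1}{\sigma(1/j)/\sqrt n}=-\frac{\min\{j,n\}}{\sqrt{n2^j}}+\sum_{8^j<i\le n}\frac{g_j(U^i)}{\sqrt{n2^j}} .
$$

The first term lies in $[-1,0]$ and vanishes as $n\to\infty$. The summands are independent, centered, and at most one in absolute value, and their total variance is at most one. The CLT gives A5, and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives A6 with $\gamma_0=1$.

Set $G_n=s_n=0$ at $x=0$, and also at $x=1/j$ when $n\le j$. In both cases $D_n=0$. At $x=1/j$ with $n>j$, set $s_n=\sigma(1/j)$ and $G_n=\max\{D_n,\,h's_n+\epsilon'+1\}$. Then A3 and A4 hold.

Now take $\hat x_k=1/k$, and let $n_k$ be the least integer satisfying (1). The procedure stops at the first $k$ with $n_k\le k$, which exists because $n_k=O(\ln^2k)$. At that iteration $\mu_T=1$ and $s_T=0$. Hence, for $\epsilon<1$, the coverage is zero for every $h>h'$.

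## 6. Conclusions

We have reproved both validity theorems of Bayraksan and Morton (2011) by summing one tail bound over the iterations. The main points are as follows.

- Under A3, A6, and the variance bound (4), with $\epsilon>\epsilon'$ fixed, the probability of a wrong interval decays exponentially in $1/\Delta h$. Assumptions A4 and A5 are not needed.
- Under A3, A7, and i.i.d. sampling with sample sizes (7), again with $\epsilon>\epsilon'$ fixed, that probability is $O((\Delta h)^r)$.
- In both cases the limit is governed by the slack $\Delta\epsilon$ and does not depend on $\alpha$.

These limits should not be read as predictions for small samples. With the value $\Delta\epsilon=10^{-7}$ used in the experiments of BM, condition (6) calls for far larger samples than they use, and they observe undercoverage on some problems. Their normal approximation remains a reasonable guide to choosing $c_p$ in practice. A direction for future work is to find conditions for validity when $\epsilon=\epsilon'$. Neither the original proof nor ours covers that case.
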